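# SEPARATE CONVEXITY OF THE BREGMAN DISTANCE: A DIMENSION-FREE ENTROPY BOUND AND INEQUIVALENCE WITH JOINT CONVEXITY

Claude

*Autonomous unpublished manuscript*

A Bregman distance is separately convex if it is convex in its second argument, and jointly convex if it is convex in the pair of arguments. We compare the two notions up to multiplicative constants.

Our main result bounds every separately convex Bregman distance on the positive definite density matrices by a multiple of the quantum relative entropy. Up to absolute constants, the least multiple is the largest midpoint Jensen gap of the generating function. The order of the matrices does not enter, and no symmetry is assumed. For trace-norm continuous functions with a finite Jensen gap, the bound passes to infinite dimensions.

The two classes thus share a largest element. They nevertheless differ by more than constants. On an interval, a separately convex distance generated by a $C^3$ function with positive second derivative is within a factor 2 of a jointly convex one. In contrast, on the density matrices of each order at least two, and on each bounded convex domain of dimension at least two with $C^2$ boundary, we construct a separately convex distance that is not within any constant factor of a jointly convex one.

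Keywords: Bregman distance, joint convexity, quantum relative entropy, separate convexity.

## 1. INTRODUCTION

Our standing assumption is that

$$\boxed{U \text{ is a nonempty finite-dimensional convex set, open in its affine hull, and } f:U\to\mathbb R \text{ is convex and differentiable.}}$$

The *Bregman distance* of $f$ and the *Jensen gap* of $f$ are

$$\boxed{D_f(x,y):=f(x)-f(y)-f'(y)(x-y),\qquad J(f):=\sup_{x,y\in U}\Big(\tfrac{f(x)+f(y)}2-f\big(\tfrac{x+y}2\big)\Big).}$$

We use the following terms, the first two as in [1].

- $D_f$ is *separately convex* if $D_f(x,\cdot)$ is convex for every $x\in U$.
- $D_f$ is *jointly convex* if it is convex on $U\times U$.
- $D_f$ and $D_g$ are *equivalent* if $C^{-1}D_f\le D_g\le CD_f$ for some $C>0$.

Bauschke and Borwein [1] characterized both kinds of convexity. In one variable they showed that a function with a separately convex distance is no more singular at an endpoint than the entropy [1, Lemma 4.3]. They also showed that separate convexity does not imply joint convexity [1, Examples 3.4 and 3.13]. Their paper ends with matrices, where the picture remained open. It raises two questions. Does the entropy stay extremal for matrices, uniformly in their order? And is the difference between the two kinds of convexity more than a matter of constants?

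*We answer both questions affirmatively.* Let $\mathcal U_n$ be the set of positive definite $n\times n$ matrices of trace one, either real symmetric or complex Hermitian.

- There is an absolute constant $c_0$ such that every separately convex $D_f$ on any $\mathcal U_n$ satisfies
$$D_f(X,Y)\le c_0\,J(f)\operatorname{tr}X(\ln X-\ln Y).$$
No factor smaller than $J(f)/\ln2$ can replace $c_0J(f)$ (Theorem 4.4).
- On $\mathcal U_n$ for $n\ge2$, and on bounded convex domains of dimension at least two with $C^2$ boundary, some separately convex distance is equivalent to no jointly convex one (Theorem 5.4).

The closest earlier result is due to Painsky and Wornell [10]. They bound separately convex distances by the Kullback–Leibler divergence in two commutative cases: two outcomes, and separable functions. For nonseparable functions they assume the corresponding inequality between Hessians. For matrices, joint convexity has been studied for trace functions [4,6,11], and Virosztek [13] gives a negative answer to [1, Open Problem 6.6]. When $f$ is the entropy composed with a positive trace-preserving map, the bound holds with factor one by Müller-Hermes and Reeb [8]. Our theorem does not recover that sharp factor, but it needs no such representation of $f$.

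The main difficulty is to remove the dimension. We estimate a third derivative along a family of curved paths, and deduce that the Hessian is almost orthogonal across dyadic bands of eigenvalue ratios. The scale-by-scale approach was suggested by Frenkel's integral formula [5]. Cutting a spectrum into geometric windows is a device used in [12]. The sign condition in Lemma 3.1(iii) resembles the negative curvature condition for barriers in [9]. No theorem from these three papers is used.

Section 2 contains preliminaries, and Section 3 the estimate along paths. The entropy bound is proved in Section 4, and the inequivalence in Section 5.

## 2. PRELIMINARIES

We write $a\lesssim b$, or $a=O(b)$ for $|a|\lesssim b$, when the inequality holds up to an absolute constant. The Loewner order is $\preceq$, the trace norm is $\|\cdot\|_1$, and "smooth" means $C^\infty$.

**Fact 2.1.** [1, Theorem 6.1] For $f\in C^3(U)$, the Hessian of $D_f(x,\cdot)$ at $y$ is $f''(y)-f'''(y)(x-y)$. Hence, if $D_f$ is separately convex, $y\in U$ and $x\in\operatorname{cl}U$, then $\theta\mapsto(1-\theta)f''(y+\theta(x-y))$ is nonincreasing on $[0,1)$.

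**Fact 2.2.** [1, Theorem 5.3] If $g\in C^2$ on an interval and $g''>0$, then $D_g$ is jointly convex if and only if $1/g''$ is concave.

**Fact 2.3.** (See [3].) Let $S(X):=\operatorname{tr}X\ln X$ on $\mathcal U_n$. Then $D_S(X,Y)=\operatorname{tr}X(\ln X-\ln Y)$ is jointly convex. For $Y=\operatorname{diag}(\lambda_p)$,
$$S''(Y)(V,V)=\sum_{p,q}|V_{pq}|^2\,\frac{\ln\lambda_p-\ln\lambda_q}{\lambda_p-\lambda_q},$$
where the quotient is $1/\lambda_p$ if $\lambda_p=\lambda_q$.

**Proposition 2.4.**

(i) Let $Z$ be a random point with a smooth density of compact support in $U$, and put $f_\varepsilon(x):=\mathbb E f((1-\varepsilon)x+\varepsilon Z)$ for $0<\varepsilon<1$. Then $f_\varepsilon$ is smooth, $J(f_\varepsilon)\le J(f)$, and $D_{f_\varepsilon}\to D_f$ pointwise as $\varepsilon\to0$. The operation preserves separate convexity, joint convexity, and inequalities between Bregman distances.

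(ii) If $U$ is bounded and $D_f$ is separately convex, then $J(f)<\infty$.

*Proof.* "(i)": $f_\varepsilon$ is a convolution, and $D_{f_\varepsilon}(x,y)=\mathbb E D_f((1-\varepsilon)x+\varepsilon Z,(1-\varepsilon)y+\varepsilon Z)$.

"(ii)": Fix $y\in U$ and let $m=(x+y)/2$. Separate convexity gives $D_f(x,m)\le\frac12D_f(x,y)$, so $D_f(x,y)\le2\big(D_f(x,y)-D_f(x,m)\big)$. The term $f(x)$ cancels on the right, and $m$ stays in a compact subset of $U$. Thus $J(f)\le\sup_xD_f(x,y)<\infty$. ☐

## 3. AN ESTIMATE ALONG CURVED PATHS

In this section and in Lemma 4.2 and Proposition 4.3, we assume that

$$\boxed{f \text{ is smooth on } \mathcal U_n,\quad D_f \text{ is separately convex},\quad J(f)\le 1/14.}$$

### PASSING TO THE CONE

For $X\succ0$, define $F(X):=(\operatorname{tr}X)f(X/\operatorname{tr}X)$ and

$$\boxed{\Phi(X):=F(X)+\operatorname{tr}X\,\ln\operatorname{tr}X,\quad H_X:=\Phi''(X),\quad T_X:=-\Phi'''(X),\quad Q_X(V):=H_X(V,V).}$$

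Both $F$ and $\Phi$ are convex. For $Y\in\mathcal U_n$ and traceless $V$ we have $Q_Y(V)=f''(Y)(V,V)$.

**Lemma 3.1.** Let $X\succ0$ and $u,w\succeq0$.

(i) $\Phi'(tX)=\Phi'(X)+(\ln t)\operatorname{tr}$ and $H_{tX}=H_X/t$ for $t>0$. Also $H_X(X,\cdot)=\operatorname{tr}$ and $T_X(X,\cdot,\cdot)=H_X$.

(ii) $H_X(u,w)\ge0$.

(iii) $T_X(u,a,a)\ge0$ if $a\succeq0$ or $\operatorname{tr}a=0$.

*Proof.* "(i)": This follows from the homogeneity of $F$.

"(ii)": For $x,y\in\mathcal U_n$ we have $D_f(x,y)=f(x)-F'(y)x$. So $y\mapsto F'(y)u$ is concave, and so is its perspective $X\mapsto(\operatorname{tr}X)F'(X)u$. Differentiating twice gives
$$(\operatorname{tr}X)F'''(X)(u,a,a)+2(\operatorname{tr}a)F''(X)(u,a)\le0\quad\text{for all }a.\tag{1}$$
Let $x,y,z\in\mathcal U_n$. By (1), $(\operatorname{tr}X)^2F''(X)(x,z)$ does not increase when $X$ moves in direction $x$ or $z$. Hence
$$F''(y+\alpha x+\beta z)(x,z)\le(1+\alpha+\beta)^{-2}F''(y)(x,z)\qquad(\alpha,\beta\ge0).$$
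Integrate over $[0,1]^2$ and put $m=(x+z)/2$. Then
$$\begin{aligned}\ln(\tfrac43)\,F''(y)(x,z)&\ge F(y+2m)+F(y)-F(y+x)-F(y+z)\\&\ge2F(y+m)-F(y+x)-F(y+z)\\&\ge2f(m)-f(x)-f(z)\ge-2J(f).\end{aligned}$$
The third inequality holds because, by (1), $F''(X)(x-z,x-z)$ is nonincreasing in $X$. Since $2/\ln\frac43<7$, homogeneity yields
$$F''(X)(u,w)\ge-\frac{\operatorname{tr}u\,\operatorname{tr}w}{2\operatorname{tr}X}.\tag{2}$$
This implies (ii).

"(iii)": By (1),
$$T_X(u,a,a)\ge\frac{2\operatorname{tr}a}{\operatorname{tr}X}F''(X)(u,a)+\frac{\operatorname{tr}u\,(\operatorname{tr}a)^2}{(\operatorname{tr}X)^2}.$$
The right side vanishes if $\operatorname{tr}a=0$, and is nonnegative by (2) if $a\succeq0$. ☐

**Lemma 3.2.** Let $X\succ0$, let $V$ be traceless, and let $u,\Delta\succeq0$.

(i) If $\pm a\preceq tX$, then $|H_X(a,b)|\le t\|b\|_1$ for all $b$.

(ii) If $X\preceq X'\preceq MX$, then $H_X-H_{X'}$ is positive semidefinite on traceless matrices, $Q_{X'}(V)\ge Q_X(V)/M$, and $0\le(\Phi'(X')-\Phi'(X))u\le(\ln M)\operatorname{tr}u$.

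(iii) $Q_X(V)\le\operatorname{tr}VX^{-1}V$.

(iv) If $\pm V\preceq tX$ with $t>0$, and $0<\beta<1$, then
$$Q_X(V)-Q_{X+\Delta}(V)\le2\beta Q_X(V)+t^2\beta^{-1}\operatorname{tr}\Delta.$$

*Proof.* "(i)": For $b\succeq0$ we have $H_X(tX\pm a,b)\ge0$. Split a general $b$ into its positive and negative parts.

"(ii)": Integrate Lemma 3.1(ii),(iii) along the segments from $X$ to $X'$ and from $X'$ to $MX$, and use Lemma 3.1(i).

"(iii)": Write $X^{-1/2}VX^{-1/2}=\sum\mu_iP_i$ with orthogonal projections summing to the identity, and set $u_i=X^{1/2}P_iX^{1/2}$. Then
$$Q_X(V)=\sum_{i,j}\mu_i\mu_jH_X(u_i,u_j)\le\sum_i\mu_i^2H_X(u_i,X)=\operatorname{tr}VX^{-1}V.$$

"(iv)": Average $Q_{X+sV}(V)-Q_{X+\Delta+sV}(V)$ over $|s|\le\beta/t$. By (ii), the average is at least $Q_X(V)/(1+\beta)-Q_{X+\Delta}(V)/(1-\beta)$. By the symmetry of $T$, it equals
$$\frac t{2\beta}\int_0^1\big(H_{X+r\Delta-\beta V/t}-H_{X+r\Delta+\beta V/t}\big)(V,\Delta)\,dr.$$
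By (i), this is at most $t^2\operatorname{tr}\Delta/(\beta(1-\beta))$. Multiply by $1-\beta$. ☐

### TRIPLES AND BLOCKS

**Definition 3.3.** We call $(A,V,u)$ a *triple* if $\operatorname{tr}V=0$ and
$$sA+xV+yu\succeq0\quad\text{whenever } s,y\ge0 \text{ and } x^2\le sy.$$
Its *mass* is $m:=\operatorname{tr}u$. For $\ell\ge1$ and $z>0$, the triple is an *$\ell$-block at level $z$ in $X$* if
$$A\preceq X,\qquad zu\preceq X,\qquad\operatorname{tr}A\le e^{2\ell}zm.$$

A triple satisfies $\pm V\preceq tA+u/t$ for all $t>0$. For a block, it follows that
$$\pm V\preceq2z^{-1/2}X,\qquad\|V\|_1\le2e^\ell z^{1/2}m.\tag{3}$$

The next estimate is the core of the proof. Its point is that the quantities $d$ and $\eta$ telescope.

**Proposition 3.4.** Let $X\succ0$. Let $(A,V,u)$ be an $\ell$-block at level $z$ in $X$, of mass $m$, and let $(A',V',u')$ be a triple of mass $m'$ with $A'\preceq X$. Put
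$$X^+:=X+A+e^{8\ell}zu,\qquad d:=Q_X(V')-Q_{X^+}(V'),\qquad\eta:=(\Phi'(X^+)-\Phi'(X))u'.$$
Then, for $0<\delta\le\frac12$,
$$|H_X(V,V')|\lesssim\delta\sqrt{Q_X(V)\,d}+\delta^{-2}\sqrt{\ell m\,(\eta+e^{-2\ell}m')}+\sqrt{\delta^{-1}e^{-\ell}m\,Q_X(V')}.$$

*Proof.* Replacing the block by $(A,\sqrt zV,zu)$, we may assume $z=1$. Put $L=4\ell$ and $Q=Q_X(V)$.

*Step 1: the paths.* For $0\le t\le L$ and $|\theta|\le1$, let
$$\gamma_\theta(t):=X+\delta^2(1+t/L)A+\theta x(t)V+\delta^2e^tu,\qquad x(t):=\delta^3\sqrt{e^t/L}.$$
With $B:=\delta^2(A/L+e^tu)$, we have $\pm xV\preceq\delta B$. Consequently
$$\dot\gamma_\theta=B+\tfrac12\theta xV\succeq\tfrac12B,\qquad X+\tfrac12\delta^2e^tu\preceq\gamma_\theta(t)\preceq X+A+\tfrac32\delta^2e^tu\preceq X^+,$$
and $\gamma_\theta(0)\preceq(1+3\delta^2)X$. Writing $\gamma$ for $\gamma_\theta$, we get
$$\int_0^LT_\gamma(B,V,V)\,dt\le2Q,\qquad\int_0^LT_\gamma(B,V',V')\,dt\le2d.\tag{4}$$
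Integration along $\gamma$ gives
$$\begin{aligned}H_X(V,V')={}&(H_X-H_{\gamma(0)})(V,V')+H_{\gamma(L)}(V,V')+\int_0^LT_\gamma(\delta^2A/L,V,V')\,dt\\&+\int_0^LT_\gamma(\tfrac12\theta xV,V,V')\,dt+\int_0^L\delta^2e^tT_\gamma(u,V,V')\,dt.\end{aligned}\tag{5}$$

*Step 2: the first four terms.* By Lemma 3.2(ii) and Cauchy–Schwarz, the first term has modulus at most $\sqrt{3\delta^2Qd}$.

For the second, let $\zeta=\delta^2e^L/2$. Then $\gamma(L)\succeq A+\zeta u\succeq\pm\sqrt\zeta\,V$. By Lemma 3.2(i) and (3), $Q_{\gamma(L)}(V)\lesssim\delta^{-1}e^{-\ell}m$. So this term is $O\big(\sqrt{\delta^{-1}e^{-\ell}mQ_X(V')}\big)$.

For the third, $T_\gamma(A,V,V)\le T_\gamma(\gamma,V,V)\le Q$. Cauchy–Schwarz and (4) give the bound $\sqrt{2\delta^2Qd}$.

For the fourth, both forms $T_\gamma(\delta B\pm xV,\cdot,\cdot)$ are positive semidefinite on traceless matrices. Hence
$$|T_\gamma(xV,V,V')|\le\delta\sqrt{T_\gamma(B,V,V)\,T_\gamma(B,V',V')},$$
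and (4) gives the bound $\delta\sqrt{Qd}$.

*Step 3: averaging.* Average (5) over $\theta\in[-1,1]$. Since $\partial_\theta H_{\gamma_\theta}(u,V')=-xT_{\gamma_\theta}(u,V,V')$, the mean of the last term is
$$\frac{\sqrt L}{2\delta}\int_0^Le^{t/2}\big(H_{\gamma_{-1}(t)}-H_{\gamma_1(t)}\big)(u,V')\,dt.$$
It therefore suffices to prove, for $\gamma=\gamma_{\pm1}$, that
$$I:=\int_0^L\delta e^{t/2}|H_{\gamma(t)}(u,V')|\,dt\lesssim\sqrt{m(\eta+e^{-L/2}m')}.\tag{6}$$

For $\rho\ge0$, put $r=\delta^2e^{t+\rho}$ and $\gamma^\rho(t)=\gamma(t)+(r-\delta^2e^t)u$. Then $\gamma^\rho\succeq ru/2$ and $\dot\gamma^\rho\succeq ru/2$. By Lemma 3.2(i), $H_{\gamma^\rho(t)}(u,V')\to0$ as $\rho\to\infty$. Thus
$$H_{\gamma(t)}(u,V')=\int_0^\infty rT_{\gamma^\rho(t)}(V',u,u)\,d\rho.$$
The functional $T(\cdot,u,u)$ is nonnegative on positive semidefinite matrices, and $(A',V',u')$ is a triple. So $|T(V',u,u)|\le2\sqrt{T(A',u,u)T(u',u,u)}$. Since $\delta e^{t/2}=r^{1/2}e^{-\rho/2}$, we obtain
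$$I\le2\int_0^\infty e^{-\rho/2}\sqrt{E_1(\rho)E_2(\rho)}\,d\rho,\tag{7}$$
where
$$E_1(\rho):=\int_0^LrT_{\gamma^\rho}(A',u,u)\,dt,\qquad E_2(\rho):=\int_0^Lr^2T_{\gamma^\rho}(u',u,u)\,dt.$$

*Step 4: the bound on $E_1$.* The matrix $(1+1/L)\gamma^\rho-\dot\gamma^\rho$ equals $(1+1/L)X+\delta^2(s_1A+x_1V+y_1u)$, with
$$s_1\ge1,\qquad|x_1|=(\tfrac12+\tfrac1L)\,\delta\sqrt{e^t/L},\qquad y_1=e^{t+\rho}/L.$$
As $x_1^2\le s_1y_1$, this matrix dominates $X$, and hence $A'$. By Lemma 3.1,
$$\frac d{dt}\Big(e^{t/L}rH_{\gamma^\rho}(u,u)\Big)=e^{t/L}r\,T_{\gamma^\rho}\big((1+1/L)\gamma^\rho-\dot\gamma^\rho,u,u\big)\ge rT_{\gamma^\rho}(A',u,u).$$
Also $0\le rH_{\gamma^\rho}(u,u)\le2m$ by Lemma 3.2(i). Therefore $E_1(\rho)\le2em$.

*Step 5: the bound on $E_2$.* Let $G(\rho):=\int_0^LrH_{\gamma^\rho}(u,u')\,dt\ge0$. Then $G'=G-E_2$. We have $ru\preceq2\dot\gamma^\rho$, $\gamma^\rho(0)\succeq X$, and $\gamma^\rho(L)\preceq e^{(\rho-L)_+}X^+$. Lemmas 3.1(ii) and 3.2(ii) give
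$$G(\rho)\le2\big(\Phi'(\gamma^\rho(L))-\Phi'(X)\big)u'\le2\eta+2(\rho-L)_+m'.$$
Integration by parts now yields
$$\int_0^\infty e^{-\rho/2}E_2\,d\rho=G(0)+\tfrac12\int_0^\infty e^{-\rho/2}G\,d\rho\le4(\eta+e^{-L/2}m').$$
Together with Step 4 and Cauchy–Schwarz in (7), this proves (6). ☐

**Corollary 3.5.** An $\ell$-block of mass $m$ in $X$ satisfies $Q_X(V)\lesssim\ell m$.

*Proof.* Take the second triple equal to the first. Then $d\le Q_X(V)$. Since $X^+\preceq(2+e^{8\ell})X$, we have $\eta\le9\ell m$. Choose $\delta$ to be a small absolute constant, and absorb the terms containing $Q_X(V)$. ☐

## 4. THE ENTROPY BOUND

### ALMOST ORTHOGONALITY

Fix $Y\in\mathcal U_n$.

**Definition 4.1.** For $N\ge1$, an *$N$-frame* is a finite family of vectors $a_i\perp b_i$ and numbers $y_i>0$ such that
$$\sum a_ia_i^*\preceq Y,\qquad\sum y_ib_ib_i^*\preceq Y,\qquad|a_i|^2\le e^Ny_i|b_i|^2.$$
It determines the triple
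$$A=\sum a_ia_i^*,\qquad V=\sum(a_ib_i^*+b_ia_i^*),\qquad u=\sum b_ib_i^*.$$
We say that the frame *represents* $V$ with mass $m=\operatorname{tr}u$.

Every subfamily is again an $N$-frame. Replacing $(b_i,y_i)$ by $(\lambda b_i,y_i/\lambda^2)$ gives an $N$-frame that represents $\lambda V$ with mass $\lambda^2m$.

For $\ell\ge N$ and $k\in\mathbb Z$, the indices with $e^{k\ell}\le y_i<e^{(k+1)\ell}$ form the $k$th *$\ell$-window*. Its triple is an $\ell$-block at level $e^{k\ell}$ in $Y$. Suppose $V_j$ and $V'_k$ come from $\ell$-windows of two frames, possibly the same, and $j<k$. If $m_j$ is the mass of the lower window, then (3) and Lemma 3.2(i) give
$$|H_Y(V_j,V'_k)|\le4e^{-(k-j-2)\ell/2}m_j.\tag{8}$$

**Lemma 4.2.** If an $N$-frame represents $V$ with mass $m$, then $Q_Y(V)\lesssim Nm$.

*Proof.* Split the frame into $N$-windows. By Corollary 3.5 and Cauchy–Schwarz, the pairs with $|j-k|\le2$ contribute $O(Nm)$ to $\sum_{j,k}H_Y(V_j,V_k)$. By (8), the other pairs contribute $O(m)$. ☐

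**Proposition 4.3.** Suppose an $N$-frame represents $V$ with mass $m$, an $N'$-frame represents $V'$ with mass $m'$, and $R:=N'/N\ge1$. Then
$$|H_Y(V,V')|\lesssim R^{-1/12}\sqrt{Nm\cdot N'm'}.$$

*Proof.* We may assume the masses are nonzero, and rescale so that $Nm=N'm'=1$. Then $m,m'\le1$ and $Q_Y(V')\lesssim1$.

*Case 1: the numbers $y_i$ of the first frame lie within a ratio $e^{N'}$ of each other.* Put
$$\ell=NR^{1/4},\qquad\delta=\tfrac12R^{-1/12}.$$
The first frame has at most $3R$ nonempty $\ell$-windows. Sort them by the residue of their index modulo 10; it suffices to treat one class. List its blocks as $(A_k,V_k,u_k)$, $1\le k\le p\le3R$, with masses $m_k$ and levels $z_k$ satisfying $z_{k+1}\ge e^{10\ell}z_k$. Define
$$X_1=Y,\qquad X_{k+1}=X_k+A_k+e^{8\ell}z_ku_k.$$

Apply Proposition 3.4 at $X_k$, with the $k$th block and the whole second triple. Here $X_k^+=X_{k+1}$. The frame inequalities give $X_{p+1}\preceq(2+e^{8\ell})Y$, so telescoping yields
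$$\sum_kd_k\le Q_Y(V')\lesssim1,\qquad\sum_k\eta_k\le9\ell m'.$$
By Lemma 4.2, $Q_{X_k}(V_k)\le Q_Y(V_k)\lesssim Nm_k$. Sum over $k$ and use Cauchy–Schwarz:
$$\sum_k|H_{X_k}(V_k,V')|\lesssim\delta+\delta^{-2}\sqrt{\ell(\ell+pe^{-2\ell})mm'}+p\,\delta^{-1/2}e^{-\ell/2}\lesssim R^{-1/12}.$$
The last step uses $\ell\ge R^{1/4}$ and $\ell\sqrt{mm'}=R^{-1/4}$.

It remains to replace $X_k$ by $Y$. The separation of the levels gives
$$\operatorname{tr}(X_k-Y)\le\sum_{j<k}(e^{2\ell}+e^{8\ell})z_jm_j\le2e^{-2\ell}z_k.$$
Lemma 3.2(iv), with $t=2z_k^{-1/2}$ and $\beta=e^{-\ell}$, shows that $Q_Y(V_k)-Q_{X_k}(V_k)\lesssim e^{-\ell}$. By Lemma 3.2(ii) and Cauchy–Schwarz,
$$\sum_k|(H_Y-H_{X_k})(V_k,V')|\lesssim Re^{-\ell/2}\lesssim R^{-1/12}.$$
This settles Case 1. Rescaling preserves the hypothesis of this case, so the conclusion holds in it for arbitrary masses.

*Case 2: the general case.* Split both normalized frames into $N'$-windows. By Case 1, the pairs with $|j-k|\le2$ contribute at most a constant times
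$$R^{-1/12}\sum_{|j-k|\le2}\sqrt{Nm_j\,N'm'_k}\le5R^{-1/12}.$$
By (8), the other pairs contribute $O\big(e^{-N'/2}(m+m')\big)=O(e^{-R/2})$. ☐

### DENSITY MATRICES

We now return to the standing assumption of Section 1.

**Theorem 4.4.** There is an absolute constant $c_0$ with the following property. Let $n\ge2$, and let $f$ be convex and differentiable on $\mathcal U_n$ with $D_f$ separately convex. Then $J(f)<\infty$, and
$$\frac{J(f)}{\ln2}\le\sup_{X\ne Y}\frac{D_f(X,Y)}{\operatorname{tr}X(\ln X-\ln Y)}\le c_0J(f).$$

*Proof.* For $M=(X+Y)/2$, the midpoint gap of $f$ equals $\frac12\big(D_f(X,M)+D_f(Y,M)\big)$. Since $M\succeq X/2$ and the logarithm is operator monotone, $D_S(X,M)\le\ln2$, and likewise for $Y$. This proves the lower bound.

If $J(f)=0$, then $f$ is affine. Otherwise, scaling and Proposition 2.4 reduce the upper bound to the assumptions of Section 3. By Taylor's formula, it suffices to prove
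$$Q_Y(V)\lesssim S''(Y)(V,V)\qquad(Y\in\mathcal U_n,\ \operatorname{tr}V=0).$$

Work in a basis in which $Y=\operatorname{diag}(\lambda_p)$. Let $V^\circ$ retain the entries of $V$ with $|\ln(\lambda_p/\lambda_q)|<1$. For $j\ge0$, let $V^{(j)}$ retain those with $2^j\le|\ln(\lambda_p/\lambda_q)|<2^{j+1}$. All these matrices are traceless. Put $e_j:=S''(Y)(V^{(j)},V^{(j)})$. By Fact 2.3,
$$S''(Y)(V,V)=S''(Y)(V^\circ,V^\circ)+\sum_je_j.$$
Lemma 3.2(iii) and Fact 2.3 give
$$Q_Y(V^\circ)\le\operatorname{tr}V^\circ Y^{-1}V^\circ\le e\,S''(Y)(V^\circ,V^\circ).$$

Next we construct a frame for $V^{(j)}$. Let $h=2^j$, and write $V^{(j)}=W+W^*$, where $W$ retains the entries with $\lambda_p>\lambda_q$. Let $P_k$ be the spectral projection of $Y$ for the interval $(e^{-(k+1)h},e^{-kh}]$. Then $P_kW=P_kW(P_{k+1}+P_{k+2})$.

For each $k$, take a singular value decomposition
$$P_kY^{-1/2}W=\sum_i\sigma_i\xi_i\zeta_i^*.$$
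Here $\sigma_i>0$, the $\xi_i$ are orthonormal in the range of $P_k$, and the $\zeta_i$ are orthonormal in the range of $P_{k+1}+P_{k+2}$. Set
$$a_i=Y^{1/2}\xi_i,\qquad b_i=\sigma_i\zeta_i,\qquad y_i=e^{-(k+3)h}/(2\sigma_i^2),$$
and collect these data over all $k$. Then $a_i\perp b_i$, $\sum a_ib_i^*=W$, and $\sum a_ia_i^*\preceq Y$. Moreover,
$$\sum y_ib_ib_i^*\preceq\tfrac12\sum_ke^{-(k+3)h}(P_{k+1}+P_{k+2})\preceq Y,\qquad|a_i|^2\le e^{-kh}\le e^{4h}y_i|b_i|^2.$$
This is a $4h$-frame representing $V^{(j)}$. Its mass is $\sum_{p,q}|W_{pq}|^2/\lambda_p$, which is at most $e_j/(2h)$ by Fact 2.3.

Proposition 4.3 therefore gives
$$|H_Y(V^{(i)},V^{(j)})|\lesssim2^{-|i-j|/12}\sqrt{e_ie_j}.$$
Summing over $i$ and $j$, we get $Q_Y(V-V^\circ)\lesssim\sum_je_j$. Finally, $Q_Y(V)\le2Q_Y(V^\circ)+2Q_Y(V-V^\circ)$. ☐

**Remark 4.5.** Since $D_S$ is jointly convex, it is a largest element, up to equivalence, of both classes on $\mathcal U_n$. In the language of [10], the regret of a proper quantum scoring rule that is convex in the report, with differentiable generator $f$, is at most $c_0J(f)$ times that of the logarithmic rule. Composing with the map that takes the diagonal of a matrix gives the same bound for nonseparable functions on the simplex.

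### INFINITE DIMENSIONS

Fix an orthonormal basis of a separable Hilbert space, and regard $\mathcal U_n$ as a set of density operators on the span of its first $n$ vectors. For a convex function $f$ on all density operators, define
$$D_f(X,Y):=\lim_{\theta\downarrow0}\frac{\theta f(X)+(1-\theta)f(Y)-f(\theta X+(1-\theta)Y)}\theta\in[0,\infty].$$

**Corollary 4.6.** Suppose $f$ is real-valued, convex and trace-norm continuous on the density operators, with $0<J(f)<\infty$. Suppose its restriction to each $\mathcal U_n$ is differentiable with a separately convex Bregman distance. Then $D_f(X,Y)\le c_0J(f)D(X\|Y)$ for all density operators $X,Y$, where $D(X\|Y)$ is the quantum relative entropy.

*Proof.* Let $\Pi_n$ project onto the first $n$ basis vectors. The channel
$$\Lambda_nX=(1-\tfrac1n)\big(\Pi_nX\Pi_n+\operatorname{tr}(X-\Pi_nX\Pi_n)\,\Pi_1\big)+n^{-2}(\operatorname{tr}X)\,\Pi_n$$
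maps density operators into $\mathcal U_n$, and $\Lambda_nX\to X$ in trace norm. For fixed $\theta$, the quotient above at $(\Lambda_nX,\Lambda_nY)$ is at most $D_f(\Lambda_nX,\Lambda_nY)$. Channels do not increase relative entropy [7], so Theorem 4.4 bounds this by $c_0J(f)D(X\|Y)$. Let $n\to\infty$, and then $\theta\downarrow0$. ☐

## 5. SEPARATE VERSUS JOINT CONVEXITY

### THE CASE OF AN INTERVAL

The following is the classical argument with the least concave majorant; compare [2, Section 5.4].

**Proposition 5.1.** Suppose $f\in C^3$ on an open interval, $f''>0$, and $D_f$ is separately convex. Then $D_g\le D_f\le2D_g$ for some $g$ with $D_g$ jointly convex.

*Proof.* Let $\mu=1/f''$. By Fact 2.1,
$$\mu((1-\theta)a+\theta b)\ge\max\{(1-\theta)\mu(a),\theta\mu(b)\}\ge\tfrac12\big((1-\theta)\mu(a)+\theta\mu(b)\big).$$
So the least concave majorant $\hat\mu$ of $\mu$ satisfies $\mu\le\hat\mu\le2\mu$. Take $g''=1/\hat\mu$ and use Fact 2.2. ☐

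### AN OBSTRUCTION IN THE PLANE

Let
$$\boxed{\Omega:=\{(x,y)\in\mathbb R^2:4x^2<y<1\}.}$$
Under joint convexity, the normal second derivative at the vertex controls the tangential one.

**Lemma 5.2.** Suppose $g$ is smooth on $\Omega$ and $D_g$ is jointly convex. Let $y_k=4^{-k}/2$, and let $M$ be the maximum of $\|g''(x,\frac12)\|$ over $|x|\le\frac18$. Then
$$g_{xx}(0,y_k)\lesssim M+\int_{y_k}^{1/2}g_{yy}(0,t)\,dt\qquad(k\ge0).$$

*Proof.* The function $g_{xx}$ is convex, being a limit of the functions $z\mapsto2s^{-2}D_g(z+(s,0),z)$. Write $\Delta_s\psi(y)=\psi(s,y)+\psi(-s,y)-2\psi(0,y)$. Then
$$s^{-2}\Delta_sg(y)=\int_{-1}^1(1-|\theta|)\,g_{xx}(\theta s,y)\,d\theta$$
is nondecreasing in $s>0$ and at least $g_{xx}(0,y)$.

Put $s_k=\sqrt{y_{k+1}}/4$ and $A_k=s_k^{-2}\Delta_{s_k}g(y_k)$. Then $A_0\le M$, $g_{xx}(0,y_k)\le A_k$, and
$$A_{k+1}-A_k\le s_k^{-2}\big(\Delta_{s_k}g(y_{k+1})-\Delta_{s_k}g(y_k)\big)\le48\max_{y_{k+1}\le y\le y_k}|\Delta_{s_k}g_y(y)|.$$

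At height $t$, the horizontal chord of $\Omega$ has half-length $\sqrt t/2$. Applied along this chord, Fact 2.1 gives
$$|g_{yy}(\pm s,t)-g_{yy}(0,t)|\le4st^{-1/2}g_{yy}(0,t)\qquad(0\le s\le\sqrt t/4).$$
Integrating downward from height $\frac12$, we obtain
$$|\Delta_{s_k}g_y(y)|\le2s_kM+8s_k\int_{y_{k+1}}^{1/2}t^{-1/2}g_{yy}(0,t)\,dt\qquad(y_{k+1}\le y\le y_k).$$
Sum over $k$, using $\sum_{k:\,y_{k+1}\le t}s_k\le\sqrt t/2$. ☐

Separate convexity allows no such estimate.

**Example 5.3.** There is a smooth convex $f$ on $\Omega$ such that $D_f$ is separately convex, while
$$\int_0^{1/2}f_{yy}(0,t)\,dt<\infty\qquad\text{and}\qquad\lim_{y\downarrow0}f_{xx}(0,y)=\infty.$$

*Proof.* For $\tau\in\mathbb R$ and a smooth $\psi$, let $\mathcal S_\tau\psi$ be the Hessian, evaluated on a direction $(p,q)$, of
$$(x,y)\mapsto-\psi-(\tau-x)\psi_x-(\tau^2-y)\psi_y.$$
Each point of $\Omega$ is a convex combination of two points $(\tau,\tau^2)$. If $\mathcal S_\tau f\ge0$ on $\Omega$ for all $\tau$, then the form in Fact 2.1 is positive semidefinite for every pair of points of $\Omega$. Taking the two points equal shows that $f$ is convex, and then $D_f$ is separately convex.

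*Step 1: a function with room to spare.* For $0<u<1$, put
$$t=10+\ln\frac1u,\qquad\omega(u)=\frac1{t(\ln t)^{4/3}},\qquad\sigma(u)=\frac{\omega(u)}t,\qquad\Lambda(u)=\int_u^1\frac{\omega(s)}s\,ds.$$
Then $\Lambda$ is bounded, $\omega<1/18$, $\sigma\le u\omega'\le2\sigma$, and $\Lambda''\ge\omega/(2u^2)$.

Now let $u=y-x^2\in(3y/4,y]$, choose $\Psi$ with $\Psi'=-\Lambda$, and set $f_0=\Psi(u)+x^2$. Write $r=\tau-x$ and $\tilde q=q-2xp$. The function defining $\mathcal S_\tau f_0$ is $u\Psi'-\Psi+\Lambda r^2+r^2-\tau^2$. Hence, with all coefficients evaluated at $u$,
$$\begin{aligned}\mathcal S_\tau f_0&=(\omega'+r^2\Lambda'')\tilde q^2+\frac{4\omega}ur\tilde qp+\Big(2-2\omega+2\Lambda+\frac{2\omega r^2}u\Big)p^2\\&\ge\Big(\frac\sigma u+\frac{\omega r^2}{4u^2}\Big)\tilde q^2+\Big(1+\frac{2\omega r^2}u\Big)p^2.\end{aligned}$$
Here we used $4\omega|r\tilde qp|/u\le\omega r^2\tilde q^2/(4u^2)+16\omega p^2$.

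From now on, evaluate $\omega$ and $\sigma$ at $y$, which changes them by bounded factors. Put
$$\rho=r/\sqrt y,\qquad\alpha=\sigma+\rho^2\omega,\qquad\beta=1+\rho^2\omega.$$
Since $\alpha\le\beta$ and $q^2\le2\tilde q^2+2yp^2$,
$$\alpha q^2/y+\beta p^2\lesssim\mathcal S_\tau f_0.\tag{9}$$

*Step 2: the perturbation.* For $k\ge3$, let
$$K_k=\frac1{k\ln k},\qquad c_k=\frac1{k(\ln k)^{4/3}},\qquad a_k=k^{-1/2},\qquad w_k=a_k(\ln k)^{-1/3}.$$
Fix a smooth even function $b$ supported in $[-1,1]$, with $0\le b\le1=b(0)$. Since $K_kw_k=c_ka_k$, there is a smooth $\vartheta_k$ supported in $[-a_k,a_k]$ with
$$\vartheta_k''(s)=K_kb(s/w_k)-c_kb(s/a_k).$$
It satisfies
$$|\vartheta_k|\lesssim c_k/k,\quad|\vartheta_k'|\lesssim c_k/\sqrt k,\quad-c_k\le\vartheta_k''\le\sqrt{c_k},\quad|\vartheta_k'''|\lesssim\sqrt{c_k}.\tag{10}$$
Fix a smooth nonincreasing $\chi$ that equals 1 on $(0,1]$ and 0 on $[2,\infty)$. Define the locally finite sum
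$$\varphi(x,y)=\sum_{k\ge3}4^{-k}\chi(4^ky)\,\vartheta_k(2^kx).$$
We claim that
$$-\mathcal S_\tau\varphi\lesssim\alpha q^2/y+\beta p^2.\tag{11}$$

A term with $4^ky<1$ contributes $\big(\vartheta_k''(2^kx)-2^kr\,\vartheta_k'''(2^kx)\big)p^2$ to $\mathcal S_\tau\varphi$. We have $\sum c_k<\infty$. Also, since $c_k$ varies only polynomially in $k$,
$$\sum_{4^ky<1}2^k\sqrt{yc_k}\lesssim\sqrt\omega.$$
So these terms together are at least $-O(1+|\rho|\sqrt\omega)\,p^2$, which is at least $-O(\beta)p^2$.

At most one $k$ has $1\le4^ky\le2$. For it, $c_k$ is comparable to $\omega$, and $c_k/k$ to $\sigma$. Put $R=2^kr$, so that $|R|$ is comparable to $|\rho|$, and put
$$E=4^k(\tau^2-y)=R^2+O(1+|R|).$$
Write $\chi$ and $\vartheta$ for $\chi(4^ky)$ and $\vartheta_k(2^kx)$, and similarly for their derivatives. This term contributes a quadratic form in $(p,2^kq)$ with entries
$$\begin{aligned}s_{22}&=\chi''\vartheta-R\chi''\vartheta'-E\chi'''\vartheta=O\big((1+\rho^2)\sigma+|\rho|\sqrt{\sigma\omega}\big)=O(\alpha),\\ s_{12}&=\chi'\vartheta'-R\chi'\vartheta''-E\chi''\vartheta'=O\big((1+\rho^2)\sqrt{\sigma\omega}+|\rho|\sqrt\omega\big)=O\big(\sqrt{\alpha\beta}\big),\\ s_{11}&=\chi\vartheta''-R\chi\vartheta'''-E\chi'\vartheta''\ge-R^2\chi'\vartheta''-O(1+|\rho|\sqrt\omega)\ge-O(\beta).\end{aligned}$$
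All three estimates follow from (10). The last uses $-\chi'\ge0$ and the one-sided bound $\vartheta''\ge-c_k$. Since $4^kq^2$ is comparable to $q^2/y$, this proves (11).

*Step 3: conclusion.* By (9) and (11), $f=f_0+\varepsilon\varphi$ satisfies $\mathcal S_\tau f\ge0$ for all $\tau$, once $\varepsilon>0$ is small. On the axis, $f_{yy}(0,y)=O(\omega(y)/y)$, which is integrable. On the other hand,
$$f_{xx}(0,y)=2+2\Lambda(y)+\varepsilon\sum_{k\ge3}\chi(4^ky)(K_k-c_k)\to\infty,$$
because $\sum K_k$ diverges and $\sum c_k$ converges. ☐

### INEQUIVALENCE

**Theorem 5.4.** Let $U$ be either $\mathcal U_n$ with $n\ge2$, or a bounded open convex subset of $\mathbb R^d$, $d\ge2$, with $C^2$ boundary. Then there is a smooth $f_U$ on $U$, with positive definite Hessian, such that $D_{f_U}$ is separately convex but is not equivalent to any jointly convex Bregman distance of a differentiable convex function on $U$.

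*Proof.* We first find affine maps $\pi:U\to\Omega$ and $\iota:\Omega\to U$ with $\pi\iota(x,y)=(\lambda x,\mu y)$ for some $\lambda,\mu>0$.

For a domain with $C^2$ boundary, choose a boundary point farthest from some fixed point. At that point there are both an enclosing and an inscribed tangent ball. Take it as the origin, with $y$ the inner normal coordinate and $x$ a tangential coordinate. A rescaled projection onto the $(x,y)$-plane serves as $\pi$, and a rescaled inclusion of that plane serves as $\iota$.

For $\mathcal U_n$, take $\pi(X)=(\frac12\operatorname{Re}X_{12},\,1-X_{11})$. Let $\iota(x,y)$ have diagonal
$$\Big(1-\frac y2,\ \frac y{2(n-1)},\ \dots,\ \frac y{2(n-1)}\Big),$$
entries $x/\sqrt n$ in positions $(1,2)$ and $(2,1)$, and zeros elsewhere.

Put $f_U=f\circ\pi+|\cdot|^2$, with $f$ from Example 5.3. Its Hessian is positive definite and its Bregman distance is separately convex. The function $\tilde f=f_U\circ\iota$ again has the two properties displayed in Example 5.3.

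Suppose $D_g$ were jointly convex and equivalent to $D_{f_U}$. Smooth $\tilde f$ and $\tilde g=g\circ\iota$ as in Proposition 2.4(i), using the same $Z$. Then
$$C^{-1}\tilde f_\varepsilon''\preceq\tilde g_\varepsilon''\preceq C\tilde f_\varepsilon'',$$
with $C$ independent of $\varepsilon$. Lemma 5.2 applies to $\tilde g_\varepsilon$. Its conclusion therefore holds for $\tilde f_\varepsilon$, with a constant independent of $\varepsilon$ and $k$. Letting $\varepsilon\to0$ shows that $\tilde f_{xx}(0,y_k)$ is bounded in $k$, a contradiction. ☐

**Remark 5.5.** Joint convexity survives sums, pointwise limits and affine substitutions. So $D_{f_U}$ is not equivalent to any distance built by these operations from energies and classical or quantum relative entropies.

The construction uses a curved boundary, and we have made no attempt to optimize $c_0$. Two questions remain.

**Open Problem 5.6.** *Is every separately convex Bregman distance on the interior of a polytope equivalent to a jointly convex one? What is the least constant $c_0$ in Theorem 4.4?*

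## REFERENCES

1. H. H. Bauschke and J. M. Borwein. Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, pages 23–36. Elsevier, 2001.
2. J. Bergh and J. Löfström. *Interpolation Spaces.* Springer-Verlag, 1976.
3. R. Bhatia. *Matrix Analysis.* Springer-Verlag, 1996.
4. R. Y. Chen and J. A. Tropp. Subadditivity of matrix φ-entropy and concentration of random matrices. *Electronic Journal of Probability* 19:1–30, 2014.
5. P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum* 7:1102, 2023.
6. F. Hansen and Z. Zhang. Characterisation of matrix entropies. *Letters in Mathematical Physics* 105:1399–1411, 2015.
7. G. Lindblad. Completely positive maps and entropy inequalities. *Communications in Mathematical Physics* 40:147–151, 1975.
8. A. Müller-Hermes and D. Reeb. Monotonicity of the quantum relative entropy under positive maps. *Annales Henri Poincaré* 18:1777–1788, 2017.
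9. Yu. Nesterov and L. Tunçel. Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems. *SIAM Journal on Optimization* 26:139–170, 2016.
10. A. Painsky and G. W. Wornell. Bregman divergence bounds and universality properties of the logarithmic loss. *IEEE Transactions on Information Theory* 66:1658–1673, 2020.
11. J. Pitrik and D. Virosztek. On the joint convexity of the Bregman divergence of matrices. *Letters in Mathematical Physics* 105:675–692, 2015.
12. K. Van Acoleyen, M. Mariën, and F. Verstraete. Entanglement rates and area laws. *Physical Review Letters* 111:170501, 2013.
13. D. Virosztek. On a problem of Bauschke and Borwein. arXiv:1412.2602, 2014.
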